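# Lower Bounds on the Gradient Error of Models with Fewer Than $2n+1$ Interpolation Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately $m$ values of a function of $n$ variables determine its gradient at one of the sampled points, where $n+1\le m\le 2n$. The question comes from *derivative-free optimization* (DFO), in which NEWUOA and COBYQA interpolate on $2n+1$ points by default.

We first consider sets made of a center and $m-1$ points at distance $\delta$ from it. For quadratics with a standard Gaussian Hessian and the least favorable gradient, the root mean squared error of any method is at least $\frac{\delta}{2}\sqrt{2n+1-m}$. Powell's interpolation set attains this bound for every $m$, and we find all such sets on which a linear formula attains it.

We then allow arbitrary points and errors of size $\epsilon$ in the values. For quadratics whose Hessian has spectral norm at most $\kappa$, the best worst-case error of a linear formula lies between $1/2$ and $2$ times $\sqrt{(2n+1-m)\kappa\epsilon}$. The lower bound extends to all deterministic methods, up to the fourth root of a logarithm. Finally, we prove a dimension-free lower bound for deterministic methods that use at most $kn$ noisy values of a polynomial of degree $k$.

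## 1 Introduction

In this section, we state the question, discuss earlier work, and list our contributions.

### 1.1 Motivation

Let $\delta>0$. Powell's interpolation set $\mathcal Z_m$ [4] consists of the first $m$ points of the list
$$0,\quad \delta e_1,\dots,\delta e_n,\quad -\delta e_1,\dots,-\delta e_n .$$
For $n+2\le m\le 2n+1$, Ragonneau [1, Prop. 2.5.2] showed that its constant of well-poisedness in the Euclidean ball of radius $\delta$ is $1+\sqrt{2n+1-m}$. This constant equals one, the least possible value, when $m=2n+1$. The result supports the default choice of $m$ in NEWUOA and COBYQA, and was developed further by Ragonneau and Zhang [2].

Could a smaller set of another shape do as well? Well-poisedness does not exclude it, since a set of $n+2$ points can already be 1-poised (Example 2.2). We therefore examine the gradient of the model at the center, which a trust-region method uses to choose its step and to judge stationarity. We will see that the factor $\sqrt{2n+1-m}$ reappears in the error of this gradient, and that changing the shape of the set cannot remove it.

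### 1.2 Related work

Upper bounds on the gradient error of a given interpolation set are well developed; see [5, 6] and the recent papers [7, 8]. Regular simplices and spherical designs are studied in [9, 10]. Davydov and Schaback [11] optimize the weights of a differentiation formula on a given set, and they express the optimum through polynomials that are small on the set. Our bounds hold for all sets of a given size.

Two limited facts follow from standard arguments, and we claim no novelty for them.

1. A gradient formula that is *exact* for all quadratics needs $2n$ points besides the center. One proves this by multiplying by a generic linear form, a usual device in the study of Waring ranks (see, e.g., [12, § 2]). The count does not say how small the error can be with fewer points.
2. For $m=n+1$, our inequality (3.3) follows from Oppenheim's determinant inequality [13, § 7.8].

To the best of our knowledge, the quantitative bounds below are new for $n+1<m\le 2n$.

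Our main tool is a dimension count for vector-valued polynomials built from anticommuting matrices. The idea of combining such matrices with a dimension count is borrowed from Huang's proof of the sensitivity conjecture [14]. Other borrowed arguments are credited where they occur.

### 1.3 Contributions and organization of the paper

Section 2 introduces gradient formulae and their bias. The contributions are as follows.

1. *An exact mean squared bound.* Section 3 proves a sharp inequality between the bias of a formula and its sensitivity to noise. It shows that $\mathcal Z_m$ has the least bias among centered sets on a sphere, for every $m$ from $n+1$ to $2n+1$. We extend the bound to adaptive, nonlinear, and randomized methods, and we classify the optimal sets.
2. *A worst-case bound for arbitrary sets.* Section 4 determines, within a factor of four, the least error of a linear formula on quadratics with bounded Hessian and bounded noise. It also treats general deterministic methods.
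3. *A bound for higher degrees.* Section 5 shows that at most $kn$ noisy values leave a deterministic method with an error of order at least $\epsilon^{1-1/k}$, with a constant independent of $n$.

### 1.4 Notations

We write $\|\cdot\|$ for the $\ell_2$-norm of a vector or the spectral norm of a matrix. Spaces of matrices carry the Frobenius inner product, and $\|\cdot\|_{\mathsf F}$ denotes the Frobenius norm of a matrix or a linear operator. A *standard Gaussian* symmetric matrix has independent $N(0,1)$ coordinates in an orthonormal basis of the symmetric matrices.

An interpolation set is $\mathcal Y=\{y^1,\dots,y^m\}\subseteq\mathbb R^n$, with center $y^1=0$. Sums over points run from $2$ to $m$. Throughout the paper,
$$r\overset{\text{def}}{=}2n+1-m .$$

## 2 Gradient formulae and their bias

**Definition 2.1** (Gradient formula). A *gradient formula* on $\mathcal Y$ is a map
$$G(f)=\sum_j\,[f(y^j)-f(0)]\,w^j,\qquad\text{where } w^j\in\mathbb R^n \text{ and } \sum_j w^j(y^j)^{\mathsf T}=I_n. \tag{2.1}$$
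Its *bias operator* sends a symmetric matrix $H$ to
$$T(H)\overset{\text{def}}{=}\sum_j\,[(y^j)^{\mathsf T}Hy^j]\,w^j .$$

These are precisely the linear maps of the data that return the gradient of every linear polynomial. If $f$ is quadratic, then $G(f)-\nabla f(0)=\frac12T(\nabla^2f)$. Moreover,
$$\|T\|_{\mathsf F}^2=\sum_{i,j}\,[(y^i)^{\mathsf T}y^j]^2\,(w^i)^{\mathsf T}w^j, \tag{2.2}$$
which equals $\mathbb E\|T(H)\|^2$ for a standard Gaussian $H$.

The definition covers the derivative-free symmetric Broyden update [3], [1, § 2.4.2]. Let $\mathcal Y$ be poised, with minimum Frobenius norm Lagrange polynomials $L_j$, and let $w^j=\nabla L_j(0)$. If $f$ is quadratic and $\hat f$ is the model obtained from a prior Hessian $H_{\text{old}}$, then
$$\nabla\hat f(0)-\nabla f(0)=\tfrac12\,T(\nabla^2f-H_{\text{old}}).$$
Thus $T$ describes how an error in the prior Hessian enters the new gradient.

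**Example 2.1** (Powell's set). On $\mathcal Z_m$, this formula uses central differences in the first $n-r$ coordinates and forward differences in the other $r$ [1, Lem. 2.5.1]. Hence,
$$T(H)=\delta\sum_{i>n-r}H_{i,i}\,e_i\qquad\text{and}\qquad\|T\|_{\mathsf F}=\delta\sqrt r .$$
We will also need the *two-step formula*, which takes the forward differences with a step $h$ and the central ones with a step $h'$.

**Example 2.2** (Regular simplex). Let $m=n+2$, and let the nonzero points be the vertices of a regular simplex inscribed in the unit sphere. The interpolation conditions fix the trace of the Hessian. Therefore, the minimum Frobenius norm Lagrange polynomials are
$$L_1(x)=1-\|x\|^2,\qquad L_j(x)=\frac{n(y^j)^{\mathsf T}x+\|x\|^2}{n+1}\quad (j\ge2).$$
They are bounded by one in absolute value on the unit ball, so the set is 1-poised. Nevertheless, (2.2) gives $\|T\|_{\mathsf F}^2=n-1=r$, the same value as for $\mathcal Z_{n+2}$ with $\delta=1$.

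We will also consider procedures that are more general than (2.1).

**Definition 2.2** (Method). A *method with $m$ values* requests the value of $f$ at the origin and at up to $m-1$ further points, each of which may depend on the earlier replies. It then returns an estimate $\hat g$ of $\nabla f(0)$, which may be any function of the replies. A *randomized* method may also use an independent random seed. All these maps are assumed measurable when expectations are taken.

## 3 An exact bound on the mean squared error

We first construct a space of vector-valued quadratics that vanish on $\mathcal Y$. We then derive the lower bound and determine when it is attained.

### 3.1 Vector-valued quadratics that vanish on the interpolation set

Let $s=2^n$, and consider the $s\times s$ Jordan–Wigner matrices
$$\Gamma_a=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(a-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(n-a)},\qquad a=1,\dots,n.$$
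They are symmetric, they anticommute, and their squares equal $I_s$. Consequently, $\Gamma(x)\overset{\text{def}}{=}\sum_ax_a\Gamma_a$ satisfies
$$\Gamma(x)^2=\|x\|^2I_s\qquad\text{and}\qquad\operatorname{tr}[\Gamma(x)\Gamma(z)]=s\,x^{\mathsf T}z. \tag{3.1}$$
In particular, $\|\Gamma(x)\psi\|=\|x\|\|\psi\|$ for all $\psi\in\mathbb R^s$. Define
$$\mathcal R\overset{\text{def}}{=}\{(U,V)\in\mathbb R^{s\times n}\times\mathbb R^{s\times n}:\ \Gamma(y)Uy=Vy\ \text{ for all } y\in\mathcal Y\}.$$
There are $2ns$ unknowns and $(m-1)s$ equations, so $\dim\mathcal R\ge rs$.

### 3.2 Bounds for the bias

Given a gradient formula, let $u^j=y^j/\|y^j\|$ and
$$\widetilde T(H)\overset{\text{def}}{=}\sum_j\,[(u^j)^{\mathsf T}Hu^j]\,w^j .$$
If $H$ is standard Gaussian, each $(u^j)^{\mathsf T}Hu^j$ has variance one. Hence, $\|\widetilde T\|_{\mathsf F}$ is the root mean squared response of the formula to a certain noise of unit variance.

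**Theorem 3.1.** *Let $n+1\le m\le 2n+1$. Every gradient formula satisfies*
$$\|T\|_{\mathsf F}\,\|\widetilde T\|_{\mathsf F}\ \ge\ 2n+1-m. \tag{3.2}$$
*In particular, if $\|y^j\|=\delta$ for all $j\ge2$, then*
$$\|T\|_{\mathsf F}\ \ge\ \delta\sqrt{2n+1-m}. \tag{3.3}$$
*Both bounds are attained on $\mathcal Z_m$.*

*Proof.* Define two linear operators on $\mathbb R^{s\times n}$ by
$$\mathcal X(U)=\sum_j\Gamma(y^j)\,U\,y^j(w^j)^{\mathsf T},\qquad\widetilde{\mathcal X}(V)=\sum_j\Gamma(u^j)\,V\,u^j(w^j)^{\mathsf T}.$$
An operator $U\mapsto\sum_jA_jUC_j$ has squared Frobenius norm $\sum_{i,j}\operatorname{tr}(A_i^{\mathsf T}A_j)\operatorname{tr}(C_i^{\mathsf T}C_j)$. Therefore, (2.2) and (3.1) give
$$\|\mathcal X\|_{\mathsf F}^2=s\|T\|_{\mathsf F}^2\qquad\text{and}\qquad\|\widetilde{\mathcal X}\|_{\mathsf F}^2=s\|\widetilde T\|_{\mathsf F}^2 .$$

Let $(U,V)\in\mathcal R$. Multiplying $\Gamma(y^j)Uy^j=Vy^j$ by $\Gamma(y^j)/\|y^j\|^2$ yields $Uy^j=\Gamma(u^j)Vu^j$. Since $\sum_jy^j(w^j)^{\mathsf T}=I_n$, it follows that
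$$\mathcal X(U)=V\qquad\text{and}\qquad\widetilde{\mathcal X}(V)=U .$$
Thus the first components of the pairs in $\mathcal R$ form a subspace $\mathcal U$ of dimension at least $rs$, on which $\widetilde{\mathcal X}\mathcal X$ is the identity. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. By the Cauchy–Schwarz inequality,
$$rs\le\operatorname{tr}(\Pi\widetilde{\mathcal X}\mathcal X\Pi)\le\|\widetilde{\mathcal X}^{\mathsf T}\Pi\|_{\mathsf F}\|\mathcal X\Pi\|_{\mathsf F}\le\|\widetilde{\mathcal X}\|_{\mathsf F}\|\mathcal X\|_{\mathsf F}. \tag{3.4}$$
This proves (3.2). On the sphere, $\widetilde T=T/\delta^2$, which gives (3.3). Example 2.1 shows that equality holds on $\mathcal Z_m$. □

In (3.3), the assumption $\|y^j\|=\delta$ cannot be relaxed to $\|y^j\|\ge\delta$. Take $n=2$ and the nonzero points $(-1,\eta)$, $(1,\eta)$, and $(2,\eta)$. They determine a quadratic on the line $x_2=\eta$. The formula that returns $\partial_1f(0,\eta)$ and $[f(0,\eta)-f(0)]/\eta$ has $T(H)=\eta\,(2H_{1,2},H_{2,2})$, which tends to zero with $\eta$. However, its weights grow like $1/\eta$. This is why noise must be taken into account for general sets.

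We now show that more general methods do no better.

**Theorem 3.2.** *Let $n+1\le m\le2n$ and $f(x)=g^{\mathsf T}x+\frac12x^{\mathsf T}Hx$, with $H$ standard Gaussian. Consider any method with $m$ values, possibly randomized.*

1. *If the replies are exact and all nonzero points have norm $\delta$, then $\sup_g\mathbb E\|\hat g-g\|^2\ge\delta^2r/4$. The formula on $\mathcal Z_m$ attains this bound.*
2. *Let the points be arbitrary. Let the reply at each $y\ne0$ contain the noise $\epsilon\,y^{\mathsf T}H'y/\|y\|^2$, of variance $\epsilon^2$, where $H'$ is an independent copy of $H$. Then $\sup_g\mathbb E\|\hat g-g\|^2\ge\epsilon r$, and this constant is the best possible.*

*Proof.* Set $\epsilon=0$ in the first case, and let $b$ be the claimed bound. For arbitrary weights $w=(w^j)$, define $T$ and $\widetilde T$ as before, and let
$$A=\sum_jw^j(y^j)^{\mathsf T},\qquad J(w)=\tfrac14\|T\|_{\mathsf F}^2+\epsilon^2\|\widetilde T\|_{\mathsf F}^2 .$$
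Theorem 3.1 gives $J(w)\ge b$ whenever $A=I_n$. Using fewer distinct points only increases $r$.

Draw $g\sim N(0,\sigma^2I_n)$ independently, with $\sigma^2>b$. Suppose first that the points are fixed. The conditional mean of $g$ is linear in the replies, so the trace of its conditional covariance equals
$$\sigma^2\|I_n-A\|_{\mathsf F}^2+J(w)$$
for some $w$. If this trace is less than $b$, then $\|I_n-A\|\le\sqrt b/\sigma<1$. In that case, the weights $A^{-1}w^j$ define a gradient formula, and
$$J(w)\ge(1-\sqrt b/\sigma)^2J(A^{-1}w)\ge(1-\sqrt b/\sigma)^2\,b .$$
Hence, the trace is at least $(1-\sqrt b/\sigma)^2b$ for every admissible choice of points.

Adaptivity does not help, by a standard argument [15]. Once the seed is fixed, each point is determined by the earlier replies. By induction, the conditional law of $(g,H,H')$ given all replies is then the same as if the points had been fixed in advance. Thus the mean squared error, averaged over $g$, is at least $(1-\sqrt b/\sigma)^2b$. We obtain both lower bounds by letting $\sigma\to\infty$.

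Example 2.1 gives equality in the first case. In the second, the two-step formula with $h=\sqrt{2\epsilon}$ has mean squared error $r(h^2/4+\epsilon^2/h^2)=\epsilon r$, because this noise cancels in the central differences. □

### 3.3 Characterization of the optimal sets

We begin with the case $r=0$.

**Lemma 3.1.** *A set of $2n+1$ points admits a gradient formula with $T=0$ if and only if its nonzero points lie in pairs on $n$ linearly independent lines through the origin.*

*Proof.* On such a set, three-point differences along the lines give $T=0$.

Conversely, let $\mathcal L$ and $\mathcal Q$ be the spaces of linear forms and quadratic forms, restricted to the $2n$ nonzero points. By (2.1), $\dim\mathcal L=n$. If $g^{\mathsf T}y=y^{\mathsf T}Hy$ on $\mathcal Y$, then $g=T(H)=0$. Hence, $\mathcal L\cap\mathcal Q=\{0\}$ and $\dim\mathcal Q\le n$.

Choose $\ell\in\mathcal L$ that vanishes at none of these points. Then $\ell\mathcal L\subseteq\mathcal Q$ has dimension $n$, so $\ell\mathcal L=\mathcal Q$. It follows that $\mathcal L/\ell$ contains the constants and is closed under products. It therefore consists of the functions that are constant on the blocks of a partition into $n$ blocks. The points of a block share the same $y/\ell(y)$, so they lie on one line through the origin. The $n$ lines span $\mathbb R^n$.

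If a line contained only one nonzero point, the indicator function of this point would belong to $\mathcal L$. Being its own square, it would also belong to $\mathcal Q$, a contradiction. Thus each line contains exactly two. □

The default initial sets of COBYQA have this form, including their one-sided versions at a bound [1, § 5.2.1].

**Theorem 3.3.** *Let $n+1\le m\le2n+1$ and $\|y^j\|=\delta$ for $j\ge2$. Some gradient formula on $\mathcal Y$ attains equality in (3.3) if and only if the nonzero points span $\mathbb R^n$ and split into mutually orthogonal groups, each of which is*

1. *a single point,*
2. *the vertex set of a regular simplex centered at the origin, or*
3. *a linearly independent set together with its opposite.*

*Proof.* We take $\delta=1$. For sufficiency, choose the weights of each group in its span. Both $r$ and (2.2) are then additive over the groups. Each group gives equality, by Examples 2.1 and 2.2 and Lemma 3.1.

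For necessity, assume that equality holds, so that all terms in (3.4) are equal. Since $\widetilde{\mathcal X}=\mathcal X$, this forces $\mathcal X=\mathcal X^{\mathsf T}=\Pi\mathcal X$, which is also true when $r=0$ and $\mathcal X=0$. The range of $\mathcal X$ therefore lies in $\mathcal U$, so that
$$\Gamma(y)\,\mathcal X(U)\,y=\mathcal X^2(U)\,y\qquad\text{for all } U\in\mathbb R^{s\times n},\ y\in\mathcal Y. \tag{3.5}$$

*Step 1: an algebraic form of (3.5).* Write $\mathcal X(U)=\sum_a\Gamma_aUX_a$, where $X_a=\sum_jy_a^j\,y^j(w^j)^{\mathsf T}$. As $\mathcal X$ is symmetric, so is each $X_a$. Hence, the trilinear form
$$\tau(p,q,x)=\sum_j(p^{\mathsf T}y^j)(q^{\mathsf T}y^j)(x^{\mathsf T}w^j)$$
is fully symmetric. Define a commutative product by $(p\star q)^{\mathsf T}x=\tau(p,q,x)$, so that $X_aq=e_a\star q$. Let $S=\sum_aX_a^2$, and note that $\operatorname{tr}S=\|T\|_{\mathsf F}^2=r$.

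Equation (3.5) reads $\sum_{a,b}\Gamma_b\Gamma_aU(X_aX_by-y_bX_ay)=0$ for all $U$. The matrices $I_s$ and $\Gamma_b\Gamma_a$, with $a<b$, have disjoint supports and are thus linearly independent. Comparing their coefficients gives, for $y\in\mathcal Y$ and $p,q\in\mathbb R^n$,
$$Sy=y\star y, \tag{3.6}$$
$$p\star(q\star y)-q\star(p\star y)=(q^{\mathsf T}y)\,p\star y-(p^{\mathsf T}y)\,q\star y. \tag{3.7}$$

*Step 2: products of points.* Let $y$ and $z$ be nonzero points of $\mathcal Y$ with $z\ne-y$, and let $t=y^{\mathsf T}z$. The left-hand side of (3.7) is a skew-symmetric matrix applied to $y$. Take the inner product of (3.7) with $z$, and add the same identity with $y$ and $z$ exchanged. We obtain
$$[q^{\mathsf T}(y+z)]\,[p^{\mathsf T}(y\star z)]=[p^{\mathsf T}(y+z)]\,[q^{\mathsf T}(y\star z)]\qquad\text{for all } p,q .$$
Hence, $y\star z=c(y+z)$ for some scalar $c$. Taking $z=y$ and using (3.6), we see that $Sy=y\star y=\alpha_yy$ with $\alpha_y\ge0$. Evaluating $\tau(y,y,z)$ in two ways gives
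$$\alpha_yt=c(1+t). \tag{3.8}$$
In particular, orthogonal points have product zero. Points with different values of $\alpha$ are orthogonal, being eigenvectors of $S$.

Suppose that $\alpha_y>0$. Then $-y\notin\mathcal Y$, by (3.6). If $z\ne y$ and $t\ne0$, then $c\ne0$, and (3.7) with $p=y$ and $q=z$ becomes
$$c^2y+(c^2-\alpha_yc)z=(\alpha_yt-c)y-cz .$$
The coefficient of $y$, together with (3.8), shows that $c=t$ and $\alpha_y=1+t$. If $z'$ is a third point not orthogonal to $y$, we likewise have $y^{\mathsf T}z'=t$. Then $z$ and $z'$ cannot be orthogonal, since otherwise
$$0=\tau(z,z',y)=\tau(y,z,z')=t^2 .$$
Consequently, the points with $\alpha>0$ split into mutually orthogonal groups. Within a group of several points, all inner products between distinct points equal $\alpha-1\ne0$. The points with $\alpha=0$, if any, form one more group.

*Step 3: the sizes of the groups.* Consider a group of $\mu$ points spanning a subspace $F$ of dimension $d$. Projecting its weights onto $F$ gives a gradient formula on $F$, whose trilinear form is the restriction of $\tau$. The squared Frobenius norm of its bias is at most $\operatorname{tr}(S|_F)=d\alpha$. Thus (3.3) yields $d\alpha\ge2d-\mu$. Both sides sum to $r$ over the groups, so $d\alpha=2d-\mu$ for each group.

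If $\alpha=0$, then $\mu=2d$, and Lemma 3.1 shows that the group is of the third type. If $\alpha>0$ and $\mu\ge2$, then $\alpha\ne1$, so $\mu\ne d$. The Gram matrix of the group is therefore singular. Its off-diagonal entries have a common value less than one, which must then be $-1/(\mu-1)$. Hence, the group is a regular simplex centered at the origin. □

## 4 Worst-case bounds for arbitrary sets

We now remove all probabilistic assumptions. In this section, $f$ is any quadratic with $\|\nabla^2f\|\le\kappa$, and each reply may differ from the true value by at most $\epsilon$. The *worst-case error* of a method is the supremum of $\|\hat g-\nabla f(0)\|$ over all such functions and replies.

### 4.1 Sets with a small bias are thin

The planar example in Section 3.2 achieves a small bias by being nearly flat. The next lemma shows that this is the only way to do so. Let $\mathcal N$ be the space of pairs $(g,H)$, with $H$ symmetric, such that $g^{\mathsf T}y=y^{\mathsf T}Hy$ for all $y\in\mathcal Y$.

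**Lemma 4.1.** *Let $r\ge1$, and let $\mathcal Y$ have at most $2n-r$ nonzero points. Suppose that $K>0$ satisfies $\|g\|\le K\|H\|$ for all $(g,H)\in\mathcal N$. Then there is a symmetric matrix $B$ such that*
$$0\preceq B\preceq I_n,\qquad\operatorname{tr}B\ge\frac r2,\qquad y^{\mathsf T}By\le\frac{4K^2}{r}\quad\text{for all } y\in\mathcal Y .$$

*Proof.* Let $\theta=4K^2/r$. The assumption implies that $\mathcal Y$ spans $\mathbb R^n$ and that $H$ determines $g$ on $\mathcal N$.

We first pass from the spectral norm to the Frobenius norm by freezing the tight constraints, in the spirit of Beck and Fiala [16]. Let $(g^*,H^*)$ maximize
$$\Phi(g,H)=\|g\|^2-\theta\|H\|_{\mathsf F}^2$$
on the compact set $\{(g,H)\in\mathcal N:\|H\|\le1\}$. The maximum is nonnegative, so $\|H^*\|_{\mathsf F}^2\le K^2/\theta=r/4$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $H^*$ with eigenvalues in $(-1,1)$. Then $\operatorname{rank}P\ge n-r/4$.

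If $(g,H)\in\mathcal N$ and $H=PHP$, both points $(g^*,H^*)\pm t(g,H)$ are feasible for small $t$. The average of $\Phi$ at these points is $\Phi(g^*,H^*)+t^2\Phi(g,H)$. Therefore,
$$\|g\|^2\le\theta\|H\|_{\mathsf F}^2\qquad\text{whenever }(g,H)\in\mathcal N\text{ and }H=PHP. \tag{4.1}$$

We next apply the construction of Section 3.1 to the projected points. Consider the pairs $(U,V)$ of $s\times n$ matrices such that
$$U=UP,\qquad V=VP,\qquad\Gamma(Py)Uy=Vy\quad\text{for all }y\in\mathcal Y. \tag{4.2}$$
They form a space of dimension at least $(2\operatorname{rank}P-2n+r)s\ge rs/2$, in which $U$ determines $V$. Choose a basis $(U_i,V_i)$ of this space such that the $U_i$ are orthonormal, and set
$$B=\frac1s\sum_iU_i^{\mathsf T}U_i .$$
Then $B\succeq0$ and $\operatorname{tr}B\ge r/2$. The operator $U\mapsto Ux$ has squared Frobenius norm $s\|x\|^2$, so $x^{\mathsf T}Bx\le\|x\|^2$ for all $x$.

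It remains to bound $y^{\mathsf T}By$ for $y\in\mathcal Y$. This number is zero if $Py=0$. Otherwise, let $u=Py/\|Py\|$. By (3.1) and (4.2), we have $\|U_iy\|=\|V_iu\|$. By (4.1), there is a symmetric matrix $M=PMP$, with $\|M\|_{\mathsf F}^2\le\theta$, such that $g^{\mathsf T}u=\operatorname{tr}(MH)$ for all the pairs in (4.1).

Each of the $s$ components of the last equation in (4.2) provides such a pair. Hence, every solution of (4.2) satisfies
$$Vu=\sum_{b=1}^n\Gamma(Me_b)\,Ue_b .$$
As an operator acting on $U$, the right-hand side has squared Frobenius norm $\sum_b\|\Gamma(Me_b)\|_{\mathsf F}^2=s\|M\|_{\mathsf F}^2$. We conclude that
$$y^{\mathsf T}By=\frac1s\sum_i\|V_iu\|^2\le\|M\|_{\mathsf F}^2\le\theta .\qquad\square$$

### 4.2 Bounds for the worst-case error

We will use two published inequalities.

- *The $\pi/2$ theorem* [17]. If $A$ and $C$ are positive semidefinite and $C_{i,i}\le1$ for all $i$, then $\operatorname{tr}(AC)\le\frac\pi2\max\{\xi^{\mathsf T}A\xi:\|\xi\|_\infty\le1\}$.
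- *Šidák's inequality* [18]. If $(Z_j)$ is a centered Gaussian vector, then $\mathbb P(|Z_j|\le t\text{ for all }j)\ge\prod_j\mathbb P(|Z_j|\le t)$.

**Theorem 4.1.** *Let $n+1\le m\le2n$ and $\kappa,\epsilon>0$.*

1. *The infimum $\omega^*$ of the worst-case error, over all sets of $m$ points and all gradient formulae on them, satisfies*
$$\tfrac12\sqrt{(2n+1-m)\,\kappa\epsilon}\ \le\ \omega^*\ \le\ 2\sqrt{(2n+1-m)\,\kappa\epsilon}.$$
2. *Every deterministic method with $m$ values has a worst-case error of at least*
$$\frac{\sqrt{r\kappa\epsilon}}{4\,[\ln(40n/r)]^{1/4}} .$$

*Proof.* For the upper bound, take the two-step formula with the classical step $h=2\sqrt{\epsilon/\kappa}$. Each forward difference has an error of at most $\kappa h/2+2\epsilon/h=2\sqrt{\kappa\epsilon}$. Each central difference has an error of at most $\epsilon/h'$, which tends to zero as $h'\to\infty$.

Now consider a gradient formula with worst-case error $\omega$, and define
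$$K=\max_{\|H\|\le1}\|T(H)\|,\qquad\nu=\max_{\|\xi\|_\infty\le1}\Big\|\sum_j\xi_jw^j\Big\| .$$
Both vectors $\frac\kappa2T(H)\pm\epsilon\sum_j\xi_jw^j$ are possible errors. By the parallelogram law,
$$\omega^2\ge\kappa^2K^2/4+\epsilon^2\nu^2\ge\kappa\epsilon K\nu .$$
We have $K>0$ by Theorem 3.1, and $g=T(H)$ on $\mathcal N$. Thus Lemma 4.1 applies. By (2.1) and the $\pi/2$ theorem,
$$\frac r2\le\operatorname{tr}B=\sum_{i,j}\,[(w^i)^{\mathsf T}w^j]\,[(y^i)^{\mathsf T}By^j]\le\frac\pi2\cdot\frac{4K^2}{r}\cdot\nu^2 .$$
Hence, $K\nu\ge r/(2\sqrt\pi)\ge r/4$, which completes the first part.

For the second part, let $\omega>0$ be a finite upper bound on the worst-case error. We use the usual adversary argument [15]. Let $\mathcal Y$ be the set requested when all replies are zero. If $f$ is admissible and $|f|\le\epsilon$ on $\mathcal Y$, these replies are valid for both $f$ and $-f$. Therefore,
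$$\|\nabla f(0)\|\le\omega. \tag{4.3}$$
Applying (4.3) to multiples of $g^{\mathsf T}x-x^{\mathsf T}Hx$, with $(g,H)\in\mathcal N$, shows that Lemma 4.1 applies with $K=2\omega/\kappa$.

Following Gluskin [19], we use Šidák's inequality to find a steep linear function that is small on $\mathcal Y$. Let $g\sim N(0,B)$ and $t=\sqrt{2\ln(40n/r)}$. A standard normal variable exceeds $t$ in absolute value with probability at most $e^{-t^2/2}$. Hence,
$$\mathbb P\Big(|g^{\mathsf T}y|\le\frac{2Kt}{\sqrt r}\ \text{ for all }y\in\mathcal Y\Big)\ge\Big(1-\frac{r}{40n}\Big)^{2n}\ge e^{-r/10}.$$
On the other hand, $1+\lambda\ge2^\lambda$ on $[0,1]$, so Markov's inequality gives
$$\mathbb P(\|g\|^2\le r/8)\le e^{r/16}\,\mathbb E\,e^{-\|g\|^2/2}=\frac{e^{r/16}}{\sqrt{\det(I_n+B)}}\le e^{r/16}\,2^{-r/4}<e^{-r/10}.$$
Thus some $g$ satisfies both $\|g\|^2>r/8$ and $|g^{\mathsf T}y|\le2Kt/\sqrt r$ on $\mathcal Y$. Applying (4.3) to a multiple of $g^{\mathsf T}x$ yields $\omega\ge\epsilon r/(2\sqrt8\,Kt)$. Substituting the values of $K$ and $t$ gives
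$$\omega^2\ge\frac{r\kappa\epsilon}{16\sqrt{\ln(40n/r)}} .\qquad\square$$

The lower bounds hold for any class of functions that contains these quadratics. For example, consider the functions whose Hessian is bounded by $\kappa$ and has a given Lipschitz constant. Taking $h'$ proportional to $\epsilon^{1/3}$ adds only $\mathcal O(\sqrt n\,\epsilon^{2/3})$ to the upper bound. Hence, the first part of Theorem 4.1 also describes the leading term for this class as $\epsilon\to0$.

### 4.3 A special case

On a sphere, a single missing point already causes a worst-case error of order $\kappa\delta$, even without noise.

**Proposition 4.1.** *Let $m\le2n$ and $\|y^j\|=\delta$ for $j\ge2$. There is a quadratic $f$ that vanishes on $\mathcal Y$ and satisfies $\|\nabla^2f\|\le\kappa$ and $\|\nabla f(0)\|=\kappa\delta/2$. For $\mathcal Z_{2n}$, no larger gradient is possible.*

*Proof.* We take $\delta=1$ and choose a nonzero $(U,V)\in\mathcal R$. By (3.1), $(V,U)$ also belongs to $\mathcal R$, so we may assume that $\|U\|\le\|V\|=1$. Let $\psi$ be a unit vector with $\|V^{\mathsf T}\psi\|=1$. Then $f(x)=\frac\kappa2\psi^{\mathsf T}[Vx-\Gamma(x)Ux]$ has the required properties. The last assertion follows from Example 2.1. □

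## 5 Models of higher degree

Underdetermined models of degree three or more are mentioned in [1, § 2.1] as a direction for research. The same construction limits what they can achieve. Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ whose homogeneous parts satisfy $|f_d(x)|\le\|x\|^d$ for $2\le d\le k$. As before, each reply may be wrong by at most $\epsilon$.

**Theorem 5.1.** *Let $k\ge2$, $m\le kn$, and $0<\epsilon\le1$. Every deterministic method with $m$ values has a worst-case error of at least $(\epsilon/k)^{1-1/k}$ on $\mathcal P_k$.*

*Proof.* Let $h=(\epsilon/k)^{1/k}\le1$, and let $\mathcal Y$ be the set requested when all replies are zero. The system
$$\sum_{i=1}^k\Gamma(y/h)^{i-1}U_iy=0\qquad\text{for all }y\in\mathcal Y\setminus\{0\} \tag{5.1}$$
has $kns$ unknowns, namely the entries of $U_1,\dots,U_k\in\mathbb R^{s\times n}$, and at most $(kn-1)s$ equations. Take a nonzero solution, scaled so that $\max_i\|U_i\|=\|U_l\|=1$. Choose a unit vector $\psi$ with $\|U_l^{\mathsf T}\psi\|=1$. For $x\ne0$, define
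$$\phi_i(x)=h^{k-1}\psi^{\mathsf T}\Gamma(x/h)^{i-l}U_ix,\qquad\text{so that}\qquad|\phi_i(x)|\le h^k\big(\|x\|/h\big)^{i-l+1}.$$
The function $f=\sum_{i\ge l}\phi_i$ extends to a polynomial in $\mathcal P_k$, with $f(0)=0$ and $\|\nabla f(0)\|=h^{k-1}$.

Let $y\in\mathcal Y\setminus\{0\}$. If $\|y\|\le h$, each term of $f(y)$ is at most $h^k$ in absolute value. If $\|y\|>h$, then (5.1) gives $f(y)=-\sum_{i<l}\phi_i(y)$, and each of these terms obeys the same bound. Thus $|f|\le kh^k=\epsilon$ on $\mathcal Y$. The argument leading to (4.3) completes the proof. □

For $m=kn$, the bound is sharp up to a factor depending only on $k$. To see this, interpolate along each axis separately. On the first axis, take $k-1$ nonzero points with spacing $\epsilon^{1/k}$, which gives an error of $\mathcal O(\epsilon^{1-1/k})$. On each other axis, take $k$ nonzero points. These axes have no bias, and their noise error tends to zero as the spacing grows. With $kn+1$ values, all axes can be treated in the second way, so the infimum of the worst-case error on $\mathcal P_k$ is zero.

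## 6 Conclusion and future research directions

We showed that the factor $\sqrt{2n+1-m}$, found in [1] for the well-poisedness of one family of sets, governs the gradient error of every set with $n+1\le m\le2n$ points. On a sphere, $\mathcal Z_m$ is exactly optimal in the mean squared sense. With arbitrary points and bounded noise, its two-step version is optimal among linear formulae on quadratics within a factor of four, in the limit of long central steps.

These results concern the gradient obtained from one interpolation set. They do not bound the total cost of an algorithm, which may reduce the error in its Hessian over the iterations. We mention two open questions.

1. Can the logarithm in Theorem 4.1 be removed? It is bounded when $r$ is proportional to $n$. Theorem 5.1 with $k=2$ removes it, after rescaling, when $r$ is bounded.
2. Does the bound of Theorem 5.1 grow like $\sqrt{kn+1-m}$ for $k\ge3$?
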